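# SPECTRAL THRESHOLDS FOR EVALUATION CACHES UNDER UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of $K$ models has been scored on $h$ shared examples, and $W$ further evaluations may be bought to sharpen its comparisons with a reference. In the worst case, MSE below order $1/h$ requires work proportional to $K$. That barrier comes from independent models. We determine how far dependence moves it when the dependence must itself be learned. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the normalized covariance spectrum of the comparisons, and let $n=h+W/K$. For every $K,h,W$ and spectral profile, the minimax average MSE is, up to absolute constants,

$$\min_{a\ge0,\ \sum_k a_k\le W}\ \sum_k\frac{\lambda_k}{h+a_k}\;+\;\frac1n\sum_k\min\Big\{\lambda_k,\frac1n\Big\}.$$

One unbiased, polynomial-time procedure attains this rate without knowing the spectrum. It assumes only bounded scores. The precision threshold is therefore $h^{-1}\sum_k\min\{\lambda_k,h^{-1}\}$, which is at most $r/h^2$ at rank $r$. Reaching its order takes $h^2$ evaluations whatever the library size, and passing it by a large enough constant factor takes $Kh$. Up to logarithms, the same law governs certifying all comparisons simultaneously for every population. Free selection of examples leaves the threshold in place but lowers the cost of passing it, and we give nearly matching bounds for that cost.

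## 1 INTRODUCTION

Large model libraries are redundant. Checkpoints, fine-tunes and compressed variants tend to succeed and fail on the same examples, and efficient evaluation methods use this to impute scores that were never computed (Polo et al., 2024; Fisch et al., 2026; Wu et al., 2026). The hope is that fresh evaluations of a few models, combined with a stored score table, can refine the estimates for all of them.

Anonymous (2027) formalized this problem and found a barrier. With $h$ cached rows, a set of candidate–reference comparisons can be refined at bounded cost to any MSE above $1/[4(\sqrt h+1)^2]$. Any finer target costs work linear in the library size. The hard populations in that result have independent scores, and its optimal designs use no relation between candidates. It thus leaves open the case that motivates cache reuse:

> *how much precision can a finite cache support when the models are dependent, but the dependence has to be learned from the same data?*

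Two existing viewpoints give different answers. If the covariance is supplied, optimal allocation applies (Schaden & Ullmann, 2020; Cowen-Breen et al., 2026), and a low-rank library has no barrier at all. If only the score range is used, the barrier is of order $1/h$ for every library. Plug-in arguments do not connect these cases when $K\gg h$, because the empirical covariance is then singular.

We show that a barrier always survives, and that the covariance spectrum gives its location. It can lie quadratically below the worst-case threshold.

### 1.1 Overview of Our Results

**The minimax law.** Theorem 1 determines the minimax average MSE up to absolute constants, with no logarithms and no restriction on the relative sizes of $K,h,W$. The rate has two terms. The first is the error of a Neyman allocation among principal components, as if each could be observed at unit cost. The second is the price of not knowing those components. Between $W=h^2$ and $W=Kh$, the risk stays at the order of

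$$d_0(h;\lambda)=\frac1h\sum_k\min\Big\{\lambda_k,\frac1h\Big\}.$$

At rank $r$, root MSE $\varepsilon\le r^{-1/2}$ takes order $r/\varepsilon^2+K\sqrt r/\varepsilon$ evaluations from a small cache, compared with $K/\varepsilon^2$ without structure.

**Certification.** Theorem 2 gives a policy that guarantees $\mathbb E\max_e(\widehat\theta_e-\theta_e)^2\le d$ for every bounded population and every comparison graph. Its expected work adapts to the spectral law up to logarithms. The guarantee implies the uniform marginal contract of Anonymous (2027) and also covers comparisons selected after the report is read.

**Selecting examples.** Theorem 3 allows any model to be queried on any example in any order. Up to logarithms and a small additive term, the gain is the option to remove the leading $W/K$ eigenvalues from the second term. The threshold does not move.

**Related work.** Appendix B compares these results with earlier work and identifies the tools we borrow.

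## 2 PRELIMINARIES

We use the experiment of Anonymous (2027) at unit prices. Let $H=([K],F)$ be a nonempty graph with oriented edges. Rows $Y_1,Y_2,\dots$ are i.i.d. from an unknown law $P$ on $[0,1]^K$, and the first $h\ge1$ rows form the cache. For $e=(i,j)$, let $Z_e$ be the score of model $i$ minus that of model $j$ on a row. The target is $\theta=\mathbb EZ$.

A *stream policy* chooses which entries of a fresh row to read before seeing any of them, and never returns to that row. This is the acquisition class of Anonymous (2027). A *pool policy* may read the entries of the infinite table in any order. Both may randomize, adapt and stop. Work is the number of fresh entries read. Every policy has some finite hard work cap.

For weights $\alpha$ in the simplex $\Delta(F)$, the risk is

$$\mathcal R_\alpha=\sum_{e}\alpha_e\,\mathbb E(\widehat\theta_e-\theta_e)^2. \tag{1}$$

Edges of weight zero are deleted. Put $V=(\sqrt{\alpha_e}Z_e)_e$ and $B=\operatorname{Cov}(V)$, and let $\lambda(P,\alpha)$ list the eigenvalues of $B$ in decreasing order. Note that $\|V\|\le1$ and $\operatorname{rank}B<K$.

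A *profile* is a nonincreasing, nonnegative sequence $\lambda$ with sum at most one and $\lambda_K=0$. Its tails are $\tau_k=\sum_{j>k}\lambda_j$. We write $\lambda'\prec\lambda$ if $\tau'_k\le\tau_k$ for all $k\ge0$. Define

$$A(h,W;\lambda)=\min_{a\ge0,\ \sum_k a_k\le W}\sum_k\frac{\lambda_k}{h+a_k},\qquad D(n;\lambda)=\frac1n\sum_k\min\Big\{\lambda_k,\frac1n\Big\}, \tag{2}$$

$$\Phi(h,W;\lambda)=A(h,W;\lambda)+D(n;\lambda),\qquad n=h+W/K. \tag{3}$$

We omit $\lambda$ when it is clear. Both functionals are nonincreasing in their sample sizes and monotone under $\prec$ (Appendix A). For $\kappa\ge1$,

$$A(h/\kappa,W/\kappa)=\kappa A(h,W),\qquad D(n/\kappa)\le\kappa^2D(n). \tag{4}$$

Upper bounds hold on every graph. Lower bounds concern the reference star, with reference $0$ and $M=K-1$ candidates. There, $\mathcal P(\lambda)$ is the class of laws with $\lambda(P,\alpha)\prec\lambda$ for uniform $\alpha$. In words, $k$ principal components leave residual variance at most $\tau_k$. Let $\mathcal R^\star(h,W;\lambda)$ be the minimax risk over $\mathcal P(\lambda)$, with uniform weights, among stream policies with hard cap $W$. Define $\mathcal R^\star_{\rm pool}$ likewise. The letters $c,C$ denote positive absolute constants.

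## 3 THE SPECTRAL PRECISION TRANSITION

We first fix the work cap and ask for the best attainable risk. The policy is told nothing about the population.

**Theorem 1.** *For every $H,\alpha,h$ and $W\ge0$, there is a stream policy with hard cap $W$ such that, for every $P$, its estimator is unbiased and*

$$\mathcal R_\alpha\le C\,\Phi\big(h,W;\lambda(P,\alpha)\big).$$

*On the star, for every $M,h,W$ and every profile $\lambda$,*

$$c\,\Phi(h,W;\lambda)\le\mathcal R^\star(h,W;\lambda)\le C\,\Phi(h,W;\lambda). \tag{5}$$

*The lower bound allows adaptive acquisition, arbitrary estimators and knowledge of $\lambda$.*

**Corollary 1.** *Let $d_0(h;\lambda)=D(h;\lambda)$, and let $W^\star(d)$ be the least hard work that achieves risk $d$ on $\mathcal P(\lambda)$. Then*

$$W^\star(d)\le h^2\quad\text{if }d\ge C\,d_0(h;\lambda),\qquad W^\star(d)\ge Kh\quad\text{if }d<c\,d_0(h;\lambda). \tag{6}$$

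For the first claim, the allocation $a_k=h^2\lambda_k$ gives $A(h,h^2)\le D(h)$. For the second, $W\le Kh$ gives $D(n)\ge D(2h)\ge D(h)/4$.

The flat profile $\lambda_k=1/M$ imposes no restriction on $P$. For $M\ge h$ it gives $d_0=1/h$, the order of the exact threshold in Anonymous (2027).

To attain (5), we learn a nested family of subspaces from complete rows. We then reconstruct many fresh rows coarsely and a few of them finely.

Fix an integer $m\ge1$ and a number $b>0$, and take $2m+1$ complete *training rows*. One is the center, with vectors $Z^{\rm c}$ and $V^{\rm c}$. Pair the others into half-differences $x_1,\dots,x_m$ of the form $(V-V')/2$. Let $\nu_k$ be the eigenvalues of $G=\sum_jx_jx_j^\top$, and let $t$ solve

$$\sum_k g(\nu_k/t)=b,\qquad g(z)=\min\{z,\sqrt z\}, \tag{7}$$

with $t=0$ if $G=0$. For $\ell\ge0$, let $Q_\ell$ project onto the eigenvectors of $G$ with eigenvalue above $4^\ell t$. Let $J$ be the first index with $Q_J=0$. We call this family a *ladder*.

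For an orthogonal projector $Q$ of rank $k\ge1$, draw $4k$ independent edges $e_s$ with probabilities $p_e=Q_{ee}/k$, and set

$$T_Qv=\frac1{4k}\sum_{s=1}^{4k}\frac{v_{e_s}}{p_{e_s}}\,Q\mathbf 1_{e_s},$$

where $\mathbf 1_e$ is a coordinate vector. Put $T_0=0$. For a new row, let $x=(V-V^{\rm c})/2$ and compute

$$y_J=0,\qquad y_\ell=y_{\ell+1}+T_{Q_\ell}(x-y_{\ell+1}), \tag{8}$$

with independent draws at every level and on every row. The sampled edges do not depend on the row, so a stream policy can request them in advance.

Let $\zeta(y)_e$ be $Z^{\rm c}_e+2y_e/\sqrt{\alpha_e}$ truncated to $[-1,1]$, and write $Z^{(\ell)}=\zeta(y_\ell)$. The estimator is

$$\widehat\theta=Z^{\rm c}+\operatorname{avg}_{m}\big(Z-Z^{(0)}\big)+\sum_{\ell<J}\operatorname{avg}_{m2^\ell}\big(Z^{(\ell)}-Z^{(\ell+1)}\big). \tag{9}$$

The first average uses $m$ further complete rows. Each other average uses its own $m2^\ell$ partially read fresh rows. To describe the error, put

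$$S_e=\sum_{\ell=0}^J2^{-\ell}\big(Z_e-Z^{(\ell)}_e\big)^2\in[0,8],\qquad q_e=\mathbb E[S_e\mid\text{training rows}].$$

**Lemma 1.** *The partial rows in (9) cost at most $32mb$ evaluations. Given the training rows, $\widehat\theta_e$ is unbiased with variance at most $6q_e/m$. With $\lambda=\lambda(P,\alpha)$,*

$$\mathbb E\sum_e\alpha_eq_e\le128\,m\,\big[A(m,mb/2)+D(m)\big]. \tag{10}$$

The proof does not need $G/m$ to concentrate. Adding a row to $G$ can only increase the level $t$ in (7), so a single exchangeability argument controls both the learned subspaces and the learned allocation. This is why no logarithm or incoherence parameter appears.

The two lower bounds use different populations. The term $A$ is forced by independent groups of identical candidates. The term $D$ is forced by about $4n$ equally likely example types, on each of which every candidate has its own random sign. A typical candidate is never evaluated on half of the types, and the other candidates reveal nothing about its signs there. Appendix C gives the proofs.

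## 4 THE PRICE OF CERTIFYING EVERY COMPARISON

Theorem 1 controls an average over edges, at a level that the user does not know. We now prescribe the accuracy and require it on all edges and for all populations. Only the spending may depend on $P$. For $0<d<1$, put $\Lambda=\log(4K/d)$ and

$$\Phi_{\max}(h,W;P)=\frac1{n^2}+\max_{\alpha\in\Delta(F)}\Phi\big(h,W;\lambda(P,\alpha)\big).$$

On the star, let $\mathcal P_{\rm all}(\lambda)$ be the class of laws with $\lambda(P,\alpha)\prec\lambda$ for every $\alpha$. On this class, $\Phi_{\max}\le n^{-2}+\Phi(h,W;\lambda)$.

**Theorem 2.** *(a) For every $H,h,d$ there is a stream policy such that, for every $P$,*

$$\mathbb E\max_{e\in F}(\widehat\theta_e-\theta_e)^2\le d.$$

*Its expected work under $P$ is at most $4(W+1)$ for every $W\ge0$ with $\Phi_{\max}(h,W;P)\le d/(C\Lambda^4)$. Its hard cap is at most $CK\Lambda/d$.*

*(b) Suppose a stream policy on the star has $\max_e\mathbb E(\widehat\theta_e-\theta_e)^2\le d$ for every $P$, and expected work at most $W$ throughout $\mathcal P_{\rm all}(\lambda)$. Then $n^{-2}+\Phi(h,W;\lambda)\le C\Lambda d$.*

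For example, suppose the score covariance has an unknown rank $r$. Up to logarithms, the policy spends $r/d+K\sqrt{r/d}$ in expectation. The second term disappears once $h\ge C\Lambda^2\sqrt{r/d}$.

The policy works by repeated halving. A ladder that is accurate on average is accurate for at least half of the edges. These edges can be identified at no cost by simulating (8) on held-out complete rows. A new ladder is then fitted to the remaining edges, and the budget doubles if too many rounds pass without finishing. Appendix D gives the proof.

## 5 FREE SELECTION OF EXAMPLES

A stream policy cannot notice that an example is unusual and then run the whole library on it. Benchmark subset selection relies on this ability. The next result measures its value.

**Theorem 3.** *There is an absolute constant $C$ such that, with $L=C\log^C(4Kn)$, for every $M,h,W$ and every profile $\lambda$,*

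$$c\Big[A+\min\Big\{D,\frac{\tau_{\lfloor4W/K\rfloor}}n\Big\}\Big]\le\mathcal R^\star_{\rm pool}\le L\Big[A+\min\Big\{D,\frac{\tau_{\lfloor W/(LK)\rfloor}}n\Big\}+\frac1{Kn}\Big], \tag{11}$$

*where $A=A(h,W;\lambda)$ and $D=D(n;\lambda)$. Each branch of the minimum in the upper bound is attained, on every weighted graph, by a policy that does not know $\lambda$.*

Since $A\ge\lambda_1/(Kn)$, the last term is absorbed whenever the leading eigenvalue is bounded below.

For $W<K/4$, the left side of (11) is at least a constant times $d_0(h;\lambda)$. Thus no method of selecting examples passes the threshold with sublinear work. With more work, selection can gain a polynomial factor.

The construction reads a fresh example in full with probability proportional to its squared distance from the subspace learned so far. Computing that distance directly would cost $K$ evaluations per example. We screen each example against increasingly fine subspaces instead, and discard it as soon as one of them explains it. The expected screening cost is governed by $1+\sum_kk\lambda_k$, which the remaining terms of (11) already pay for. Appendix E gives the proof.

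## 6 EXAMPLES

Table 1 evaluates the laws for $r\le h\le M$ and $M\ge1/d$. The last two columns give fresh work per model when $d$ is a sufficiently small fraction of the threshold. Entries are orders of magnitude, and pool entries omit logarithms.

Table 1: Thresholds and the cost of passing them.

| Profile | Threshold $d_0(h;\lambda)$ | Stream | Pool |
|---|---|---|---|
| Unrestricted | $1/h$ | $1/d$ | $1/d$ |
| $r$ equal factors | $r/h^2$ | $\sqrt{r/d}$ | $r$ |
| $r$ equal factors and a flat tail of mass $v\le1/2$ | $r/h^2+v/h$ | $\sqrt{r/d}+v/d$ | $r+v/d$ |
| $\lambda_k\asymp k^{-\beta}$, fixed $\beta>1$ | $h^{-2+1/\beta}$ | $d^{-\beta/(2\beta-1)}$ | $d^{-1/\beta}$ |

The third row shows a limit of low-rank imputation. If model-specific noise has variance $v$, then for large $h$ the factors lower the threshold only by a factor of order $v$. A better exponent requires a decaying tail.

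## 7 CONCLUSION

The precision that a cache supports at a cost independent of the library size is its clipped covariance trace divided by $h$. Below this level, the work splits into estimating shared components and learning how each model depends on them. Certification changes the law by logarithms and a term $n^{-2}$. Selecting examples reduces only the learning part.

Our constants are not optimized, and the lower bounds are minimax over spectral classes. A particular population may have nonlinear structure that permits further savings. Sharp constants, unequal prices and the logarithms in Theorems 2 and 3 remain open.

# Appendix

## A ROADMAP AND ELEMENTARY FACTS

Appendix B discusses earlier work. Appendices C, D and E prove Theorems 1, 2 and 3. We first record three facts.

By rearrangement, a minimizer $a$ in (2) can be taken nonincreasing. Then $a_k\le W/k$, so

$$\frac1{Kn}\sum_kk\lambda_k\le\sum_k\frac{\lambda_k}{h+W/k}\le A(h,W). \tag{12}$$

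For such $a$, the numbers $c_k=1/(h+a_k)$ are nondecreasing, and $\sum_k\lambda_kc_k=c_1\tau_0+\sum_{k\ge1}(c_{k+1}-c_k)\tau_k$. Also $nD(n)=\min_{k\ge0}(k/n+\tau_k)$. Hence $A$ and $D$ are monotone under $\prec$.

Finally, $\zeta(x)=Z$ and $\zeta(0)=Z^{\rm c}$. Truncation is a contraction, so

$$\sum_e\alpha_e\big(\zeta(y)_e-\zeta(y')_e\big)^2\le4\|y-y'\|^2. \tag{13}$$

## B RELATED WORK

**Finite caches.** The experiment and the threshold question are due to Anonymous (2027), who obtains exact worst-case constants. That paper also gives a variance screen that saves work when the contrasts themselves have small variance. Our savings occur even when every contrast has constant variance. Inequality (18) below is its beta-posterior argument with a uniform prior.

**Allocation with covariance information.** Schaden & Ullmann (2020) and Cowen-Breen et al. (2026) optimize subset counts for a supplied covariance. The latter prove minimax optimality for a linear functional in that setting. Their stability theorem asks for a Frobenius covariance error below half the smallest eigenvalue, so it does not cover nearly low-rank libraries with short caches. The term $D$ shows that the known-covariance risk is in general unattainable there.

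**Efficient evaluation.** Building on prediction-powered inference (Angelopoulos et al., 2023), Fisch et al. (2026) and Wu et al. (2026) use low-rank predictions as control variates and prove asymptotic coverage. Polo et al. (2024) select informative examples. Helm et al. (2026) prove query efficiency under Lipschitz and support assumptions. To our knowledge, no earlier work gives matching finite-sample upper and lower bounds for evaluating a library with unknown dependence.

**Monte Carlo methods.** The telescoping form of (9) is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Control variates built from a learned basis appear in Boyaval & Lelièvre (2010). Heinrich (2023) studies the entry-query complexity of vector-valued means over $L_p$ balls, without spectral structure. The update (8) and its one-step bound (14) are due to Wasilkowski & Woźniakowski (2007) and Krieg (2019), for a known basis. The leave-one-out treatment of ridge leverage is standard; see Mourtada & Rosasco (2022). Lemma 1 combines these tools with a basis and an allocation learned from the same rows.

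**Adaptive matrix approximation.** Sampling by squared residual is due to Deshpande et al. (2006). The bound (21) is a version of the trace bound of Chen et al. (2025), and uses their expected-residual identity. Krishnamurthy & Singh (2014) test a column on a few entries before reading it, under an incoherence assumption. The nested screen of Appendix E needs no incoherence, and its cost adapts to the spectrum.

## C PROOFS OF THE SPECTRAL PRECISION TRANSITION

### C.1 One reconstruction step

Let $Q$ have rank $k\ge1$. Since $\|Q\mathbf 1_e\|^2=Q_{ee}=kp_e$, we have $\mathbb ET_Qv=Qv$ and

$$\mathbb E\|T_Qv-Qv\|^2\le\frac1{4k}\sum_{e:\,p_e>0}\frac{v_e^2Q_{ee}}{p_e}\le\frac{\|v\|^2}4.$$

Let $y\in\operatorname{range}Q$ and $y^+=y+T_Q(x-y)$. Then $x-y^+$ is the sum of the orthogonal vectors $(I-Q)x$ and $(Q-T_Q)(x-y)$. Therefore

$$\mathbb E\|x-y^+\|^2\le\|(I-Q)x\|^2+\tfrac14\|x-y\|^2. \tag{14}$$

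This also holds for $Q=0$.

### C.2 Proof of Lemma 1

**Work.** Let $k_j=\operatorname{rank}Q_j$. A row at level $\ell$ uses at most $4\sum_{j\ge\ell}k_j$ edges, each costing at most two evaluations. The total is at most

$$8m\sum_\ell2^\ell\sum_{j\ge\ell}k_j\le16m\sum_j2^jk_j=16m\sum_k\ \sum_{j\ge0:\,4^jt<\nu_k}2^j\le32m\sum_{\nu_k>t}\sqrt{\nu_k/t}\le32mb.$$

**Bias and variance.** Condition on the training rows. The expectation of (9) telescopes to $\theta$, because $Z^{(J)}=Z^{\rm c}$. Let $v_\ell$ be the conditional mean of $(Z_e-Z_e^{(\ell)})^2$. The rows in (9) are independent, so

$$m\operatorname{Var}\widehat\theta_e\le v_0+\sum_{\ell<J}2^{-\ell}(2v_\ell+2v_{\ell+1})\le6q_e.$$

**Reduction to projections.** The ranges of the $Q_\ell$ are nested, so (14) applies at each step of (8). Multiply the step at level $\ell$ by $2^{-\ell}$ and sum, using $x-y_J=(I-Q_J)x$. The terms carrying the factor $1/4$ contribute at most half of the left side. With (13), this gives

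$$\mathbb E\sum_e\alpha_eq_e\le4\,\mathbb E\sum_{\ell\le J}2^{-\ell}\|x-y_\ell\|^2\le8\sum_{\ell\ge0}2^{-\ell}\,\mathbb E\|(I-Q_\ell)x\|^2. \tag{15}$$

**Exchangeability.** Unconditionally, $x_1,\dots,x_m,x$ are i.i.d., with norm at most one and second moment $B/2$. Put $G'=G+xx^\top$. Let $\nu'_k$ be its eigenvalues, and let $t'$ be its level from (7). Since $\nu'_k\ge\nu_k$, we have $t'\ge t$.

Fix $\ell$ and set $u=\max\{4^\ell t',1\}$. On the range of $I-Q_\ell$, the eigenvalues of $G$ are at most $u$. Also $xx^\top\preceq uI$, so $G'+uI\preceq2(G+uI)$. Hence

$$I-Q_\ell\preceq2u(G+uI)^{-1}\preceq4u(G'+uI)^{-1}.$$

The last matrix is a symmetric function of the $m+1$ vectors. Averaging over which vector plays the role of $x$ gives

$$\mathbb E\|(I-Q_\ell)x\|^2\le\frac4{m+1}\mathbb E\sum_k\frac{u\nu'_k}{u+\nu'_k}\le\frac4{m+1}\mathbb E\sum_k\big(\min\{\nu'_k,4^\ell t'\}+\min\{\nu'_k,1\}\big).$$

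Splitting the series where $4^\ell$ crosses $z$ shows that $\sum_{\ell\ge0}2^{-\ell}\min\{z,4^\ell\}\le4g(z)$. By (7),

$$\sum_{\ell\ge0}2^{-\ell}\,\mathbb E\|(I-Q_\ell)x\|^2\le\frac4{m+1}\,\mathbb E\Big[4t'b+2\sum_k\min\{\nu'_k,1\}\Big]. \tag{16}$$

**Comparison with the population.** Let $\phi_k$ be an orthonormal eigenbasis of $B$, and let $s_k=\phi_k^\top G'\phi_k$. Then $\mathbb Es_k=(m+1)\lambda_k/2$. For concave $f$, Jensen's inequality gives $\sum_kf(\nu'_k)\le\sum_kf(s_k)$. In particular,

$$\mathbb E\sum_k\min\{\nu'_k,1\}\le\sum_k\min\{\mathbb Es_k,1\}\le(m+1)\,mD(m).$$

Next, $g(z)\le a+z/(1+a)$ for all $a,z\ge0$. Indeed, the right side is at least $z$ if $z\le1$, and at least $2\sqrt z-1\ge\sqrt z$ if $z>1$. Suppose $G'\ne0$, and let $a_k\ge0$ have sum at most $b/2$. Since $g$ is concave,

$$b\le\sum_kg(s_k/t')\le\frac b2+\frac1{t'}\sum_k\frac{s_k}{1+a_k}.$$

Thus $t'b\le2\sum_ks_k/(1+a_k)$, and this also holds when $G'=0$. Taking expectations and minimizing over $a$ gives

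$$\mathbb E[t'b]\le(m+1)\,mA(m,mb/2). \tag{17}$$

Substituting both estimates into (16) and (15) proves (10). □

If $B$ is supplied, one may take $G=B$. Then $\mathbb E\|(I-Q_\ell)x\|^2\le\sum_k\min\{\lambda_k,4^\ell t\}$ directly, and (10) holds without $D$.

### C.3 The upper bound in Theorem 1

Let $n_0=h+\lfloor W/(2K)\rfloor$, so that $n_0\ge n/3$. If $W=0$ or $n_0\le3$, report the cache mean, whose risk is $\tau_0/h$. In the first case this equals $A(h,0)$. In the second case $n\le9$, and $\tau_0\le n^2D(n)\le81D(n)$.

Otherwise, extend the cache to $n_0$ complete rows, at cost at most $W/2$. Apply (9) with $m=\lfloor(n_0-1)/3\rfloor\ge n/18$ and $b=W/(64m)$. The total work is at most $W$. By Lemma 1 and (4),

$$\mathcal R_\alpha\le768\big[A(m,W/128)+D(m)\big]\le768\big[128A(h,W)+324D(n)\big].$$

Monotonicity under $\prec$ gives the upper bound in (5). □

### C.4 The allocation lower bound

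Let $p_k$ be independent and uniform on $[0,1]$. Given these, let each row contain independent signs $\xi_k$ with $\Pr(\xi_k=1)=p_k$. Suppose that each score is a function of at most one sign.

Under any stream or pool policy, the posterior is a product of beta laws. Let $N_k$ be the number of fresh copies of $\xi_k$ revealed, and let $v_k$ be the posterior variance of $p_k$. The beta moments give $(h+2+N_k)v_k=\mathbb E[p_k(1-p_k)\mid\text{transcript}]$. By Jensen's and the Cauchy–Schwarz inequalities,

$$\pi/8=\mathbb E\sqrt{p_k(1-p_k)}\le\sqrt{(h+2+\mathbb EN_k)\,\mathbb Ev_k}.$$

Put $a_k=\mathbb EN_k$. The Bayes MSE for $2p_k-1$ is then

$$4\,\mathbb Ev_k\ge\frac1{5(h+a_k)}, \tag{18}$$

and $\sum_ka_k$ is at most the expected work.

Let $r=\lceil M/2\rceil$. For $k\le r$, form a group of $M_k=1+\lfloor M\lambda_k/2\rfloor$ candidates. These sizes sum to at most $M$. Give every member of group $k$ the score $\frac12+\sigma_k\xi_k$, where $\sigma_k^2=M\lambda_k/(8M_k)\le1/4$. Give all other models, including the reference, the score $1/2$.

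Group $k$ contributes one eigenvalue, of size at most $\lambda_k/8$. Every such law therefore lies in $\mathcal P(\lambda)$. By (18), the Bayes risk is at least $\frac1{40}\sum_{k\le r}\lambda_k/(h+a_k)$.

Assigning $a_k/2$ to each of the indices $k$ and $k+r$ shows that $A(h,W)\le4\sum_{k\le r}\lambda_k/(h+a_k)$. Hence

$$\mathcal R^\star\ge\mathcal R^\star_{\rm pool}\ge A(h,W)/160.$$

### C.5 The lower bound from unseen example types

Let $N=\lceil4n\rceil\le5n$. For $k\le N$, put

$$w_k=\min\Big\{\frac1{4N},\ \lambda_k+\frac{\tau_N}N\Big\}.$$

Draw independent uniform signs $\epsilon_{ik}$ once; they define the population. Each row has a uniform type $k\in[N]$. On type $k$, candidate $i$ scores $\frac12+\sqrt{Nw_k}\,\epsilon_{ik}$ and the reference scores $1/2$.

For every $\alpha$, the vector $V$ on type $k$ has squared norm $Nw_k$. For $k<N$, projecting out the vectors of the first $k$ types leaves variance at most $\sum_{j>k}w_j\le\tau_k$. Projecting out all $N$ leaves none. Thus every choice of signs gives a law in $\mathcal P_{\rm all}(\lambda)\subseteq\mathcal P(\lambda)$.

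We claim that

$$\sum_kw_k\ge nD(n)/20. \tag{19}$$

Let $j$ be the number of indices with $w_k=1/(4N)$. If $j\ge N/2$, the sum is at least $1/8$, while $nD(n)\le1$. Otherwise the sum is at least $j/(4N)+\tau_j/2\ge(j/n+\tau_j)/20$. This proves (19).

Reveal the types of the cached rows. Reveal the type of each fresh row once the policy has committed to its queries. Call $(i,k)$ *seen* if candidate $i$ is read on a row of type $k$. Given the transcript, the unseen signs are still independent and uniform. Since $\theta_i=\sum_k\sqrt{w_k/N}\,\epsilon_{ik}$, the Bayes risk is at least

$$\frac1{MN}\sum_{i,k}w_k\Pr\big((i,k)\text{ is unseen}\big). \tag{20}$$

The type of a row is independent of the queries chosen for it. For each $k$, the expected number of seen pairs $(i,k)$ is therefore at most $(Mh+W)/N\le Kn/N\le M/2$. By (19) and (20), the Bayes risk is at least $D(n)/200$. This argument uses only that the expected work is at most $W$.

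Together with C.4, this gives $\mathcal R^\star\ge\Phi/360$ and completes the proof of Theorem 1. □

## D PROOFS FOR CERTIFICATION

### D.1 The policy

Let $N_{\rm f}=\lceil8(\log(2|F|)+1)/d\rceil$. By Hoeffding's inequality and integration of the union bound, the mean of $N_{\rm f}$ complete rows has expected maximum squared error at most $d/4$.

Let $s_{\max}=\lceil\log_2(KN_{\rm f})\rceil=O(\Lambda)$. Choose $R=O(\Lambda)$ so that a $\operatorname{Binomial}(R,1/2)$ variable exceeds $\log_2|F|$ with probability at least $1-2^{-s_{\max}}$. Let $C_1\ge576$ be a constant fixed in D.2. Every fifth complete row is *reserved* and is never used in planning.

Stage $s=0,1,\dots,s_{\max}$ proceeds as follows.

1. Extend the table to $n_s=h+\lfloor2^s/K\rfloor$ complete rows. Put $m=\lfloor n_s/(5R)\rfloor$ and $\gamma=md/(384\Lambda)$. If $m^2d<C_1\Lambda^2$, go to the next stage.
2. Start with all edges uncertified, and run up to $R$ rounds on disjoint sets of $3m+1$ unreserved rows. In each round, let $\alpha$ be uniform on the uncertified edges. Build a ladder from $2m+1$ rows with $b=2^s/(32mR)$. Average $S_e$ over the other $m$ rows, and certify $e$ if this average $\widehat q_e$ is at most $\gamma$.
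3. If all edges are certified, evaluate (9) for each ladder, using $m$ reserved rows and new partial rows. For each edge, report the estimate from the ladder that certified it, truncated to $[-1,1]$, and stop.

If no stage stops, report the mean of $N_{\rm f}$ new complete rows.

By Lemma 1, stopping at stage $s$ costs at most $2^{s+1}$. The work never exceeds $2^{s_{\max}+1}\le CK\Lambda/d$.

For the analysis, draw the partial and fallback rows from a separate independent table. Regard steps 1 and 2 as defined at every stage, whether or not that stage is reached.

### D.2 Validity

Consider an edge with $q_e>2\gamma$ in some round. Since $S_e\in[0,8]$, the Chernoff bound shows that it is certified with conditional probability at most

$$e^{-mq_e/64}\le e^{-m\gamma/32}\le e^{-C_1\Lambda/12288}.$$

There are at most $(s_{\max}+1)R|F|$ such events. For large $C_1$, the probability that any of them occurs is at most $d/16$.

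Condition on planning data for which none occurs and some stage stops. Before truncation, each error $\widehat\theta_e-\theta_e$ is a sum of independent centered terms. Each term is bounded by $4/m$, and the total variance is at most $12\gamma/m=d/(32\Lambda)$. Since $1/m\le\sqrt d/(24\Lambda)$, Bernstein's inequality gives

$$\Pr\Big(|\widehat\theta_e-\theta_e|>\frac{\sqrt d}2\Big)\le2\exp\Big(-\frac{d/8}{d/(32\Lambda)+d/(36\Lambda)}\Big)\le2e^{-2\Lambda}\le\frac d{16|F|}.$$

Squared errors never exceed $4$, and the fallback contributes at most $d/4$. The expected maximum squared error is therefore at most

$$d/4+4(d/16+d/16)+d/4=d.$$

### D.3 Expected work

Suppose $\Phi_{\max}(h,W;P)\le d/(C\Lambda^4)$. If $W>2^{s_{\max}}$, the hard cap gives the claim. Otherwise let $s$ be the first stage with $2^s\ge W$.

We have $n_s\ge n/2$ and $n^2\ge C\Lambda^4/d$. For large $C$, it follows that $m\ge n/(20R)$ and that stage $s$ is not skipped. Condition on the earlier rounds of this stage. By (10) and (4),

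$$\mathbb E\sum_e\alpha_e\widehat q_e\le128m\big[64R\,A(h,W)+400R^2D(n)\big]\le\gamma/4,$$

again for large $C$.

By Markov's inequality, the mean of $\widehat q_e$ over the uncertified edges is at most $\gamma/2$ with conditional probability at least $1/2$. In that case at least half of them are certified. By the choice of $R$, the stage fails with probability at most $2^{-s_{\max}}$. The expected work is thus at most $2^{s+1}+2\le4(W+1)$. This proves part (a). □

### D.4 The converse

The laws of C.5 lie in $\mathcal P_{\rm all}(\lambda)$, so $D(n)\le200d$.

Next, give candidate $k$ the score $\frac12+\frac12\sqrt{\tau_{k-1}}\,\xi_k$, with the signs of C.4, and give the reference the score $1/2$. For every $\alpha$, deleting the first $k$ coordinates leaves variance at most $\sum_{j>k}\alpha_j\tau_{j-1}\le\tau_k$. These laws also lie in $\mathcal P_{\rm all}(\lambda)$.

By (18), $\tau_{k-1}/(h+a_k)\le20d$ for an allocation with $\sum_ka_k\le W$. Since $\lambda_k=\tau_{k-1}-\tau_k$,

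$$A(h,W)\le\sum_{k:\,\lambda_k>0}\lambda_k\min\Big\{1,\frac{20d}{\tau_{k-1}}\Big\}\le\int_0^1\min\Big\{1,\frac{20d}z\Big\}\,dz\le C\Lambda d.$$

Finally, take any $P$ under which the expected work is at most $W$, such as the constant law. Some candidate $i$ is read at most $h+W/M\le2n$ times in expectation, including the cache. Form $P'$ by replacing its score, independently with probability $p=1/(4n)$, by the endpoint of $[0,1]$ farther from its mean. This moves $\theta_i$ by at least $p/2$.

Couple the runs under $P$ and $P'$. They agree unless an entry read in the $P$-run is replaced, which has probability at most $2np=1/2$. When they agree, their squared errors sum to at least $p^2/8$. Hence $2d\ge p^2/16$, that is, $n^{-2}\le512d$. This proves part (b). □

## E PROOFS FOR FREE SELECTION OF EXAMPLES

### E.1 The lower bound

The term $A$ was treated in C.4. Put $j=\lfloor4W/K\rfloor+1\le N$. Apply the construction of C.5 to the profile $\lambda'_k=\min\{\lambda_k,\lambda_j\}$, and reveal all types in advance.

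The cache sees each pair with probability at most $h/N\le1/4$. Fresh queries see at most $W$ pairs. Since $w_1=\dots=w_j$, those pairs have total weight at most

$$Ww_1\le\frac Wj\sum_kw_k\le\frac M2\sum_kw_k.$$

By (19) and (20), the Bayes risk is at least $D(n;\lambda')/400$. If $\lambda_j\ge1/n$, then $D(n;\lambda')=D(n;\lambda)$. Otherwise $D(n;\lambda')\ge\tau_{j-1}/n$. □

### E.2 Ideal residual sampling

Theorem 1 supplies the branch $D$ of the upper bound. For the other branch, fix any $H,\alpha,P$ and let $\lambda=\lambda(P,\alpha)$. Write $X\lessapprox X'$ for $X\le C\log^C(4Kn)\,X'$, and put

$$\delta=(4Kn)^{-2},\qquad\Gamma=1+\sum_kk\lambda_k,\qquad\eta=\Gamma/K\ge\delta.$$

The quantities $\Gamma$ and $\eta$ are used only in the analysis.

A *probe* is a vector $x=(V-V')/2$ formed from two fresh rows, together with an independent uniform $U\in[0,1]$. Let $Q_k$ now denote the projector onto the first $k$ accepted probes. After $k$ acceptances, the *ideal process* accepts a probe if $U\le\|(I-Q_k)x\|^2$.

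Put $\rho_k=\mathbb E[\|(I-Q_k)x\|^2\mid Q_k]$ and $\bar\rho_k=\mathbb E\rho_k$. If $\rho_k=0$, set $Q_{k+1}=Q_k$. The sequence $\rho_k$ is nonincreasing and vanishes for $k\ge K$. We claim that, with $\omega=\lceil C\log(1/\delta)\rceil$,

$$\bar\rho_k\le2\tau_{\lfloor k/\omega\rfloor}+\delta,\qquad\text{and hence}\qquad\sum_k\bar\rho_k\lessapprox\Gamma. \tag{21}$$

Let $B_0=B/2$, and write $x=B_0^{1/2}\xi$, where $\mathbb E\xi\xi^\top$ is the projector onto the range of $B$. Put $B_k=B_0^{1/2}(I-Q_k)B_0^{1/2}$, so that $\operatorname{tr}B_k=\rho_k$. The next accepted probe has density $\xi^\top B_k\xi/\rho_k$ relative to a fresh one. It subtracts $B_k\xi\xi^\top B_k/(\xi^\top B_k\xi)$ from $B_k$. Hence

$$\mathbb E[B_{k+1}\mid Q_k]=B_k-B_k^2/\rho_k,$$

with $0/0=0$.

Let $\bar B_k=\mathbb EB_k$. For every vector $v$, Cauchy–Schwarz gives $\mathbb E[\|B_kv\|^2/\rho_k]\ge\|\bar B_kv\|^2/\bar\rho_k$. As long as $\bar\rho_k>0$, it follows that

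$$\bar B_{k+1}\preceq\bar B_k-\bar B_k^2/\bar\rho_k\preceq\bar B_k(I+\bar B_k/\bar\rho_k)^{-1}.$$

The maps $X\mapsto X(I+sX)^{-1}$ are operator monotone, and they compose by adding their parameters. Thus $\bar B_k\preceq B_0(I+s_kB_0)^{-1}$, where $s_k=\sum_{j<k}1/\bar\rho_j$. Taking traces gives $\bar\rho_k\le r/s_k+\tau_r$ for $k\ge1$ and every integer $r\ge0$.

Take $r=\lfloor k/\omega\rfloor$ and suppose $\bar\rho_k>2\tau_r$. Then $1\le r\le K$, and $\bar\rho_j\le2r/s_j$ for $1\le j\le k$. Hence $s_{j+1}\ge(1+\frac1{2r})s_j$ for these $j$. Since $s_1\ge1$,

$$\bar\rho_k\le2r\Big(1+\frac1{2r}\Big)^{1-k}\le\delta.$$

This proves the first part of (21). The second follows from $\sum_{r\ge0}\tau_r=\sum_kk\lambda_k$.

### E.3 Screening a probe

For a projector $Q$, iterate the step (14) $O(\log(1/\delta))$ times, starting from zero. This uses $\lessapprox\operatorname{rank}Q$ evaluations. It returns $y=y(Q,x)\in\operatorname{range}Q$ with

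$$\mathbb E\|x-y\|^2\le\tfrac43\|(I-Q)x\|^2+\delta. \tag{22}$$

Let $\bar y$ be the nearest point to $y$ in the box $\prod_e[-\sqrt{\alpha_e},\sqrt{\alpha_e}]$, which contains $x$. By convexity of the box and the triangle inequality,

$$\tfrac12\|x-y\|^2\le\Delta:=\|x-\bar y\|^2+\|\bar y-y\|^2\le\|x-y\|^2.$$

The second summand of $\Delta$ is known without further queries. The first is the mean of $(x_e-\bar y_e)^2/\alpha_e\in[0,4]$ under $e\sim\alpha$. By Bernstein's inequality, $\lceil C\log(1/\delta)/U\rceil$ sampled edges give an estimate with $|\widehat\Delta-\Delta|\le\Delta/4+U/16$, except with probability $\delta$. Reading a probe in full costs at most $2K$, and $\mathbb E\min\{K,1/U\}=1+\log K$. This sampling therefore has expected cost $\lessapprox1$.

The *test for $Q$* passes if $\widehat\Delta\ge U/4$. When $\widehat\Delta$ is accurate, the test has two properties.

- It passes if $\|(I-Q)x\|^2\ge U$, because $\|x-y\|\ge\|(I-Q)x\|$.
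- It fails if $\|x-y\|^2\le U/8$.

Since $U$ is independent of $(x,y)$, the second property and (22) show that a fresh probe passes the test for $Q_j$ with probability at most $11\rho_j+9\delta$.

Let $\mathcal K(k)$ consist of $0$, the powers of two below $k$, and $k$. After $k$ acceptances, screen each probe by testing $Q_j$ for $j\in\mathcal K(k)$ in increasing order. Discard it at the first failure. If it passes every test, read it in full and apply the ideal acceptance rule.

The subspaces are nested, so a probe that the ideal rule accepts passes every accurate test. Consecutive indices $j<j'$ satisfy $j'\le\max\{1,2j\}$, and $j\rho_j\le\sum_{i\le j}\rho_i$. The conditional expected cost of one probe is therefore

$$\lessapprox1+\sum_{j\in\mathcal K(k)}j(\rho_j+\delta)+K(\rho_k+\delta)\lessapprox1+\sum_{i\le k}\rho_i+K\rho_k. \tag{23}$$

### E.4 Learning under a hard cap

Let $R=\lceil\log_2(1/\delta)\rceil$ and $k_\star=\lfloor W/(L_0K)\rfloor$, where $L_0\ge3$ is a polylogarithmic factor fixed below. Perform $R$ independent screened runs. Halt each after $k_\star$ acceptances, or just before its work would exceed $W/(3R)$.

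To analyze one run, follow the ideal process on the same probes and charge it for their screening. Stop it once $k=k_\star$ or $\rho_k\le\eta$. Before it stops, the next acceptance takes $1/\rho_k\le1/\eta$ probes in expectation. By Wald's identity, (21) and (23), its expected cost is

$$\lessapprox k_\star(\Gamma/\eta+K)=2k_\star K.$$

Choose $L_0$ so that this cost is at most $W/(12R)$. The expected number of probes is at most $k_\star/\eta\le W$, and each has at most $K+1$ tests. The probability of any inaccurate test is thus at most $W(K+1)\delta\le1/8$.

Call the run *successful* if the stopped ideal process stays within the budget and all its tests are accurate. This has probability at least $1/2$. A successful run agrees with the ideal process until the latter stops. For every $k\le k_\star$, its first $k$ accepted probes, or all of them if there are fewer, then leave residual at most $\rho_k+\eta$.

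Let $\widetilde Q_k$ project onto the span of the first $k$ accepted probes of all $R$ runs. Its rank is at most $Rk$. All runs fail with probability at most $\delta$. Otherwise use the first successful run, for which $\mathbb E[\rho_k\mid\text{success}]\le2\bar\rho_k$. For an independent $x$, this gives

$$\mathbb E\|(I-\widetilde Q_k)x\|^2\le2\bar\rho_k+\eta+\delta\le4\big(\tau_{\lfloor k/\omega\rfloor}+\eta\big),\qquad k\le k_\star. \tag{24}$$

### E.5 Estimation

Extend the cache to $h+\lfloor W/(3K)\rfloor\ge n/4$ complete rows. If $k_\star=0$, their mean has risk at most $4\tau_0/n$, which suffices.

Otherwise, take one of these rows as the center, leaving $m\ge n/8$ others. List $\mathcal K(k_\star)$ as $0=k_0<\dots<k_J=k_\star$. For a row with $x=(V-V^{\rm c})/2$, put $y_j=y(\widetilde Q_{k_j},x)$ for $j\le J$, and put $y_{J+1}=x$. Report

$$\widehat\theta=Z^{\rm c}+\sum_{j=1}^{J+1}\operatorname{avg}_{N_j}\big(\zeta(y_j)-\zeta(y_{j-1})\big).$$

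Every average uses the $m$ complete rows. For $j\le J$, it also uses as many fresh rows as a budget of $W/(3J)$ is guaranteed to cover. Each such row costs $\lessapprox k_j$, so $h+W/k_j\lessapprox N_j$. The total work, including E.4, is at most $W$.

Given the center and the learned subspaces, the expectation telescopes to $\theta$. Apply Cauchy–Schwarz across the $J+1\lessapprox1$ averages, and then use (13), (22) and (24). Since every $N_j\ge n/8$,

$$\mathcal R_\alpha\lessapprox\sum_{j=1}^J\frac{\tau_{\lfloor k_{j-1}/\omega\rfloor}}{h+W/k_j}+\frac{\tau_{\lfloor k_\star/\omega\rfloor}}n+\frac\eta n.$$

The eigenvalue $\lambda_i$ occurs in the $j$th numerator only if $k_{j-1}<\omega i$, which implies $k_j\le2\omega i$. By (12), the first sum is therefore $\lessapprox A(h,W)$. Also by (12), $\eta/n\le A(h,W)+1/(Kn)$. Finally, $\lfloor k_\star/\omega\rfloor=\lfloor W/(\omega L_0K)\rfloor$.

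Choose $L\ge\omega L_0$ large enough to absorb the logarithmic factors. Monotonicity under $\prec$ then gives the upper bound in (11). □
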